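# THE LIMIT LAW OF THE CHANGE-POINTS ESTIMATED WITH A TOTAL VARIATION PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of the change-points selected by least squares with a total variation penalty (LS-TV, or fused lasso), without any assumption on how many are selected. Near each true change-point, they converge to vertices of the convex minorant of a two-sided random walk. We deduce the exact order and limit law of the Hausdorff error, a central limit theorem for the number of jumps, and the conditions under which the unprocessed jump set attains the optimal rate. For a growing number of change-points we give finite-sample bounds with sharp constants. We finally determine how many candidates the two-step method LS-TV\* needs in order to return exactly the least-squares segmentation.

*Key words and phrases.* Change-point estimation, total variation, fused lasso, convex minorant, limit law.

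## 1. Introduction

Off-line segmentation seeks the instants at which the mean of a recorded series changes. The basic model is

$$Y_i=u_i^\star+\varepsilon_i,\qquad u_i^\star=\mu_k\ \text{ for } t_{k-1}<i\le t_k,\qquad k=1,\dots,K+1, \tag{1}$$

where $K\ge1$, $0=t_0<\dots<t_{K+1}=n$ and $\mu_k\ne\mu_{k+1}$. The segment lengths $n_k=t_k-t_{k-1}$ have minimum $I_{\min}$ and maximum $I_{\max}$. The jump sizes $J_k=|\mu_{k+1}-\mu_k|$ have minimum $J_{\min}$.

For a fixed step function and known $K$, the least-squares estimator (LS) of the $t_k$ has errors $O_P(1)$, which is optimal, and its limit law is known (Yao and Au, 1989). Its computational cost led Harchaoui and Lévy-Leduc (2010), hereafter HL, to study the convex alternative LS-TV:

$$\hat u=\operatorname*{Arg\,min}_{u\in\mathbb R^n}\Big\{\frac12\sum_{i=1}^n(Y_i-u_i)^2+\lambda\sum_{i=1}^{n-1}|u_{i+1}-u_i|\Big\},\qquad \widehat{\mathcal T}(\lambda)=\{t:\hat u_t\ne\hat u_{t+1}\}. \tag{2}$$

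Our $\lambda$ is their $n\lambda_n/2$. The elements of $\widehat{\mathcal T}(\lambda)$ are called jumps. Their accuracy is measured by

$$\mathcal E_{\rm miss}(\lambda)=\max_{1\le k\le K}\min_{t\in\widehat{\mathcal T}(\lambda)}|t-t_k|,\qquad \mathcal E_{\rm false}(\lambda)=\max_{t\in\widehat{\mathcal T}(\lambda)}\min_{1\le k\le K}|t-t_k|,$$

and by the Hausdorff distance $\Delta(\lambda)$, the larger of the two.

The main result of HL (Propositions 5 and 6 of their manuscript of April 27, 2010) assumes sub-Gaussian noise and

$$n\delta_n\le I_{\min},\qquad n\delta_nJ_{\min}^2/\log n\to\infty,\qquad \lambda=o(n\delta_nJ_{\min}). \tag{3}$$

It gives $\Delta\le n\delta_n$ with probability tending to one (w.h.p.), provided that there are exactly $K$ jumps w.h.p. It gives $\mathcal E_{\rm miss}\le n\delta_n$ provided that there are at least $K$. The result is thus conditional, and it loses at least a logarithm.

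We remove the condition and the logarithm, and we determine the actual behavior of $\widehat{\mathcal T}(\lambda)$. For a fixed step function, the answer depends on an explicit critical value $\lambda^\star\asymp n$ and on the number $Q$ of segments lying between two changes of the same sign.

| Tuning | $\mathcal E_{\rm miss}$ | $\Delta$ if $Q=0$ | $\Delta$ if $Q\ge1$ | Number of jumps |
|---|---|---|---|---|
| $\sqrt n\ll\lambda\ll n$ | $O_P(1)$ | order $n^2/\lambda^2$ | order $n$ | $\sim Q\log n+2(K-Q)\log(n/\lambda)$ |
| $\lambda\sim\rho\lambda^\star$, $0<\rho<1$ | $O_P(1)$ | $O_P(1)$ | order $n$ | $\sim Q\log n$, or $O_P(1)$ if $Q=0$ |
| $\lambda\sim\rho\lambda^\star$, $\rho>1$ | order $n$ | order $n$ | order $n$ | not studied |

Section 2 describes the jump set deterministically. Section 3 discusses earlier work and states the finite-sample bounds and the main result, Proposition 6. Section 4 treats LS-TV\*, whose analysis HL left open. Section 5 concludes, and the proofs are in Section 6.

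## 2. Methodology

This section contains two descriptions of the jumps, neither of which uses the law of the noise.

We write $(a,e]=\{a+1,\dots,e\}$, and $Y(a,e]$ and $\bar Y(a,e]$ for the sum and the mean of $Y$ over this set. The same notation is used for other sequences. The optimality conditions of (2) (compare Lemma 3 of HL) provide numbers $z_t\in[-\lambda,\lambda]$, with $z_0=z_n=0$, such that

$$\hat u(a,e]=Y(a,e]+z_e-z_a,\qquad z_t=\lambda\,\mathrm{sign}(\hat u_{t+1}-\hat u_t)\ \text{ at every jump } t. \tag{4}$$

**2.1. From jumps to deep minima.** Put $\omega_0=\omega_n=1$ and $\omega_j=2$ for $0<j<n$.

**Lemma 1.** *Let $c\in\mathbb R$ and $W_j=Y(0,j]-cj$. Then $\hat u_t<c<\hat u_{t+1}$ if and only if there are $a<t<e$ such that $t$ is the unique minimizer of $W$ on $[a,e]$ and*

$$W_a-W_t>\omega_a\lambda,\qquad W_e-W_t>\omega_e\lambda .$$

Downward jumps are obtained by changing $Y$ into $-Y$. The lemma is a one-dimensional form of the level-set description of total variation minimizers (Chambolle, 2005), and these minima are analogous to the $h$-extrema of Neveu and Pitman (1989). It implies the known *nesting* property (Friedman et al., 2007): a jump at $\lambda$ is a jump of the same sign at every smaller value.

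**2.2. From total variation to convex minorants.** Let $S_k=(t_{k-1},t_k]$ and $s_k=\mathrm{sign}(\mu_{k+1}-\mu_k)$, with $s_0=s_{K+1}=0$. Put $w_k=|s_k-s_{k-1}|$.

We call $S_k$ a *step* if $w_k=0$, so that $Q$ is the number of steps. The other segments are *extreme*. They are *peaks* if $s_k<s_{k-1}$ and *valleys* otherwise. Define

$$\mu_k(\lambda)=\mu_k+\frac{\lambda(s_k-s_{k-1})}{n_k},\qquad \lambda^\star=\min_{1\le k\le K}\frac{J_k}{w_k/n_k+w_{k+1}/n_{k+1}}, \tag{5}$$

with $J_k/0=\infty$. Note that $I_{\min}J_{\min}/4\le\lambda^\star<\infty$. For $\lambda<\lambda^\star$, each difference $\mu_{k+1}(\lambda)-\mu_k(\lambda)$ has sign $s_k$.

Let $h_k=t_{k-1}+\lceil n_k/2\rceil$ be the middle of $S_k$. A *run* is an interval $[h_p,h_q]$, where $S_p$ and $S_q$ are consecutive extreme segments. The signal is monotone on each run. For an increasing run and $h_p\le t<h_q$, put

$$L_t=\max_{h_p-1\le a<t}\bar Y(a,t],\qquad R_t=\min_{t<e\le h_q}\bar Y(t,e].$$

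We call $t$ a *vertex* if $L_t<R_t$. These are the interior vertices of the greatest convex minorant of the partial sums of $Y$ over the run. Decreasing runs are handled through $-Y$.

For an extreme segment $S_q$, let $G_q$ be the smallest interval containing $S_q$ and its one or two neighboring extreme segments. Let $D$ be the largest value of $|\varepsilon(a,e]|$ over the intervals contained in some $G_q$.

**Proposition 2.** *Suppose that $4D<\lambda^\star$ and $\lambda>3D$. Put $v_q=\hat u_{h_q}$ for each extreme segment $S_q$.*

*(i) The fit $\hat u$ is constant on $[1,h_1]$ and on $[h_{K+1},n]$. On each run it is monotone in the same direction as $u^\star$.*

*(ii) On an increasing run, $t\in[h_p,h_q)$ is a jump if and only if*

$$\max(v_p,L_t)<\min(v_q,R_t). \tag{6}$$

*In that case $L_t\le\hat u_t<\hat u_{t+1}\le R_t$. Every vertex between two jumps of the run is a jump.*

*(iii) If moreover $\lambda<\lambda^\star-D$, then every run contains a jump, and $|v_q-\mu_q(\lambda)|\le D/n_q$ for every extreme segment.*

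It is known that the fit agrees with isotonic regression between its own local extrema, and that the taut string has few local extrema (Mammen and van de Geer, 1997; Davies and Kovac, 2001). We use both ideas. Proposition 2 ties these extrema to fixed locations and nearly deterministic levels, which makes the law of the jump set accessible.

## 3. Theoretical results

Section 3.1 allows an arbitrary number of change-points. Section 3.2 gives the limit laws for a fixed step function.

*Discussion and related works.* Lin et al. (2016) avoid the condition on the number of jumps. For bounded $K$, $I_{\min}\asymp n$ and $\lambda\asymp\sqrt n$, they obtain $\mathcal E_{\rm miss}=O_P(\log n\log\log n/J_{\min}^2)$, and they control the Hausdorff distance after a filtering step. Zhang (2019) reaches the order $\log n/J_{\min}^2$, also after filtering. The pointwise bounds of Zhang and Chatterjee (2022) contain only iterated logarithms. For a fixed signal and suitable $\lambda$, they already imply $\mathcal E_{\rm miss}=O_P(1)$.

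For the unprocessed jump set, Rojas and Wahlberg (2014) give conditions for $\Delta=o_P(n)$ in the absence of steps. They also show that steps cause failure with positive probability. Ghoshal et al. (2026) find the limit law of the fitted *value* inside a segment when $\lambda$ is proportional to $\sqrt n$. The minimax Hausdorff rate for small jumps, $\sigma^2\log(K+1)/J_{\min}^2$, is attained by other procedures (Verzelen et al., 2023). To our knowledge, the limit law of the jump set, its exact Hausdorff rate and the asymptotics of its size are new.

We use the following assumptions.

**(A1)** The $\varepsilon_i$ are independent, and $\mathbb E\,e^{\nu\varepsilon_i}\le e^{\sigma^2\nu^2/2}$ for all $\nu\in\mathbb R$.

**(A2)** The number $K$ and the levels $\mu_k$ are fixed, and $t_k=\lfloor n\tau_k\rfloor$ with fixed $\pi_k=\tau_k-\tau_{k-1}>0$. The $\varepsilon_i$ have a common atomless law, which does not depend on $n$ and has variance $\sigma_0^2$.

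**3.1. Estimation of the change-point locations.** The first bound involves only the two segments adjacent to $t_k$. It is uniform in $\lambda$, so it also applies to data-driven choices.

**Proposition 3.** *Assume (A1). Fix $k$, $\rho\in[0,1)$ and $0<r\le\min(n_k,n_{k+1})$, and put*

$$x=\frac{(1-\rho)^2rJ_k^2}{4\sigma^2}.$$

*With probability at least $1-(1+x)e^{-x}$, for every $0\le\lambda\le\rho J_k/(2/n_k+2/n_{k+1})$, the fit has a jump of sign $s_k$ in $(t_k-r,t_k+r)$.*

Under (3), take $r=n\delta_n/2$ and $\rho\to0$, and sum over the $K\le n$ change-points. This gives $\mathcal E_{\rm miss}<n\delta_n/2$ w.h.p., whatever the number of jumps. If there are exactly $K$ jumps, they are then matched in order with the $t_k$. Both propositions of HL follow. The proof also covers their Lasso form of the criterion, which penalizes $|u_1|$ as well.

The next bound controls all the jumps.

**Proposition 4.** *Assume (A1) and $Q=0$. Let $\alpha\in(0,1)$ and $D_\alpha=5\sigma\sqrt{I_{\max}\log(2(K+1)/\alpha)}$. If $3D_\alpha<\lambda<\lambda^\star-D_\alpha$, then for all $r>0$,*

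$$\mathbb P(\Delta(\lambda)\ge r)\le\alpha+\sum_{k=1}^{K+1}w_k\exp\Big(-\frac{r(w_k\lambda-D_\alpha)^2}{2\sigma^2n_k^2}\Big).$$

Suppose that $I_{\max}/I_{\min}$ is bounded, and that $I_{\min}J_{\min}^2$ exceeds a large multiple of $\sigma^2\log(2K/\alpha)$. Then $\lambda=\lambda^\star/2$ gives $\Delta\lesssim\sigma^2\log(2K/\alpha)/J_{\min}^2$ with probability at least $1-2\alpha$. On such signals LS-TV attains the minimax rate with no post-processing.

The constants $4$ and $2$ in the exponents of Propositions 3 and 4 cannot be lowered. This follows from the exact trade-off between the two errors on a square wave.

**Proposition 5.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, with $Q=0$, $n_k=I$ and $J_k=J$ for all $k$. Put $r_n=\sigma^2\log K/J^2$, and suppose that $K\to\infty$, $r_n\to\infty$ and $r_n/I\to0$. If $\lambda=\rho\lambda^\star$ with fixed $\rho\in(0,1)$, then, in probability,*

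$$\frac{\mathcal E_{\rm miss}}{r_n}\to\max\Big\{4,\frac{8}{(2-\rho)^2}\Big\},\qquad \frac{\mathcal E_{\rm false}}{r_n}\to\frac8{\rho^2}.$$

**3.2. Limit law of the estimated change-points.** Assume (A2) and $\lambda/\lambda^\star\to\rho\in[0,1)$. The limits $b_k=\lim w_k\lambda/n_k$ exist, and $b_k+b_{k+1}<J_k$.

Take independent variables $X_i^k$, for $1\le k\le K$ and $i\in\mathbb Z$, distributed as $J_k\mathbf 1\{i\ge1\}+s_k\varepsilon_1$. Put

$$L_j^k=\sup_{i<j}\bar X^k(i,j],\qquad R_j^k=\inf_{i>j}\bar X^k(j,i],$$

$$\mathcal V_k=\big\{j\in\mathbb Z:\ \max(b_k,L_j^k)<\min(J_k-b_{k+1},R_j^k)\big\}. \tag{7}$$

Thus $\mathcal V_k$ consists of the vertices of the convex minorant of a two-sided random walk that have a supporting line with slope in $(b_k,J_k-b_{k+1})$. Let also $\xi_{k,i}$ be independent copies of $\operatorname{Arg\,min}_{y\ge0}(B_y+y)$, where $B$ is a standard Brownian motion.

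**Proposition 6.** *Assume (A1), (A2), $\lambda\to\infty$ and $\lambda/\lambda^\star\to\rho\in[0,1)$.*

*(i) For every $M$, the sets $(\widehat{\mathcal T}(\lambda)-t_k)\cap[-M,M]$, $1\le k\le K$, converge jointly in law to the sets $\mathcal V_k\cap[-M,M]$. In particular,*

$$\mathcal E_{\rm miss}\Rightarrow\max_k\min_{j\in\mathcal V_k}|j|<\infty .$$

*(ii) If $Q=0$ and $\rho>0$, the total variation distance between the laws of $\widehat{\mathcal T}(\lambda)$ and $\bigcup_k(t_k+\mathcal V_k)$ tends to zero. In particular,*

$$\Delta\Rightarrow\max_k\max_{j\in\mathcal V_k}|j|<\infty .$$

*(iii) If $Q=0$, $\rho=0$ and $\lambda/\sqrt n\to\infty$, then*

$$\frac{\lambda^2}{n^2}\,\Delta\ \Rightarrow\ \sigma_0^2\max_{1\le k\le K+1}\ \max_{1\le i\le w_k}\frac{\pi_k^2}{w_k^2}\,\xi_{k,i}.$$

*(iv) If $\lambda/\sqrt n\to\infty$, and either $Q\ge1$ or $\rho=0$, then*

$$\frac{|\widehat{\mathcal T}(\lambda)|-\nu_n}{\sqrt{\nu_n}}\Rightarrow\mathcal N(0,1),\qquad \nu_n=Q\log n+2(K-Q)\log\frac{\lambda^\star}{\lambda}.$$

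The limit in (i) is the same throughout the range $1\ll\lambda\ll n$.

By (iv) and nesting, the number of jumps tends to infinity whenever $\lambda=o(n)$. Hence, under (A2), the hypothesis of exactly $K$ jumps is incompatible with (3). For example, the tuning $\lambda_n=\sqrt{\log n/n}$ considered by HL produces about $K\log n$ jumps on a fixed signal. Its Hausdorff error is of order $n/\log n$ when $Q=0$.

The next result shows where Hausdorff consistency fails.

**Proposition 7.** *Assume (A1) and (A2).*

*(i) If $Q\ge1$, then $\lim_{\eta\downarrow0}\limsup_n\mathbb P\big(\inf_{\lambda\ge0}\Delta(\lambda)\le\eta n\big)=0$.*

*(ii) If $\lambda=O(\sqrt n)$ along a subsequence, then $\Delta$ is not $o_P(n)$.*

*(iii) For each $\rho>1$ there is $\eta>0$ such that, w.h.p., $\mathcal E_{\rm miss}(\lambda)>\eta n$ for all $\lambda\ge\rho\lambda^\star$.*

Together, Propositions 6 and 7 give the following equivalences whenever $\lambda/\lambda^\star\to\rho\ne1$:

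$$\Delta=o_P(n)\iff Q=0,\ \ \lambda/\sqrt n\to\infty\ \text{ and }\ \rho<1;$$

$$\Delta=O_P(1)\iff Q=0\ \text{ and }\ 0<\rho<1 .$$

When $Q=0$, the optimal range can be found from the data. Let $\hat\lambda$ be half the supremum of the values $\lambda\ge n^{3/4}$ at which the fit has as many local extrema as at $n^{3/4}$. By Propositions 2, 6(ii) and 7(iii), $\hat\lambda\in[\lambda^\star/4,3\lambda^\star/4]$ w.h.p. Nesting then gives $\Delta(\hat\lambda)=O_P(1)$.

## 4. The enhanced method LS-TV\*

The method LS-TV\* of HL first computes a candidate set, which we take to be the largest $\widehat{\mathcal T}(\lambda)$ with at most $K_{\max}$ elements. It then minimizes the residual sum of squares over the $K$-element subsets of this set. Its analysis starts from an inclusion that holds for all data.

**Lemma 8.** *Let $\tilde t_1<\dots<\tilde t_K$ be a least-squares segmentation, with segment lengths $\tilde n_k$ and means $\tilde\mu_k$. Then $\tilde t_k\in\widehat{\mathcal T}(\lambda)$ whenever*

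$$0\le\lambda<\tfrac14|\tilde\mu_{k+1}-\tilde\mu_k|\min(\tilde n_k,\tilde n_{k+1}).$$

Let $\Phi$ be the standard normal distribution function.

**Proposition 9.** *Assume (A1) and (A2).*

*(i) If $Q=0$, then LS-TV\* equals LS w.h.p. as soon as $K_{\max}\to\infty$.*

*(ii) If $Q\ge1$, put $x_n=(K_{\max}-Q\log n)/\sqrt{Q\log n}$. Then*

$$\mathbb P(\text{LS-TV}^*=\text{LS})-\Phi(x_n)\to0 .$$

*The errors of LS-TV\* are $O_P(1)$ if and only if $x_n\to+\infty$. This condition is necessary for any rule that selects its estimates among the candidates.*

Above the threshold, LS-TV\* has the rate and the limit law of LS for every sign pattern. The Blocks signal used by HL has $Q=1$. On it, LS-TV is inconsistent in Hausdorff distance for every tuning, while LS-TV\* asymptotically needs about $\log n$ candidates.

## 5. Conclusion and prospects

LS-TV responds to a change with a cluster of jumps whose law is given by (7). A larger penalty narrows the clusters, until a change-point is lost at $\lambda^\star$. Each step carries about $\log n$ further jumps, and these determine the size of the candidate set in LS-TV\*.

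We have not treated the window $\lambda\sim\lambda^\star$, nor identified the law of $\Delta/n$ when $\lambda\asymp\sqrt n$. The limit laws concern a fixed signal. For growing $K$, we have obtained bounds and first-order constants only.

## 6. Proofs

When studying $t_k$, we replace $Y$ by $s_k(Y-\mu_k)$, so that $\mu_k=0$ and $\mu_{k+1}=J_k$. Reversing both time and sign exchanges the two sides of $t_k$.

Let $Z_j$ be the partial sums of variables satisfying (A1). For $b>0$, the process $\exp\{2b(Z_j-bj)/\sigma^2\}$ is a supermartingale. Hence $\mathbb P(\exists j:Z_j\ge y+bj)\le e^{-2by/\sigma^2}$ for $y>0$. The choices $(y,b)=(r\theta/2,\theta/2)$ and $(y,b)=(\theta/2,\theta/(2m))$ give

$$\mathbb P\Big(\sup_{j\ge r}\frac{Z_j}{j}\ge\theta\Big)\le e^{-r\theta^2/(2\sigma^2)},\qquad \mathbb P\Big(\max_{j\le m}Z_j\ge\theta\Big)\le e^{-\theta^2/(2m\sigma^2)}. \tag{8}$$

Applying the second bound from the left end of each $G_q$, we get

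$$\mathbb P(D>y)\le2(K+1)\exp\Big(-\frac{y^2}{8\sigma^2\max_q|G_q|}\Big). \tag{9}$$

*Proof of Lemma 1.* By (4), $V_j=W_j+z_j$ is the $j$-th partial sum of $\hat u-c$.

Suppose that $\hat u_t<c<\hat u_{t+1}$. Take $[a,e]$ maximal such that $\hat u<c$ on $(a,t]$ and $\hat u>c$ on $(t,e]$. For $j\in[a,e]\setminus\{t\}$ we have $V_j>V_t$, hence $W_j-W_t>\lambda-z_j\ge0$. Each of $a$ and $e$ is a downward jump or belongs to $\{0,n\}$, so $\lambda-z_j=\omega_j\lambda$ at these two points.

Conversely, the stated inequalities give $V_a>V_t$ and $V_e>V_t$. The leftmost minimizer $j$ of $V$ on $[a,e]$ is therefore interior, and $\hat u_j<c\le\hat u_{j+1}$. Thus $z_j=\lambda$ and $W_j=V_j-\lambda\le V_t-\lambda\le W_t$, which forces $j=t$. Likewise, the rightmost minimizer is $t$, and it satisfies $\hat u_t\le c<\hat u_{t+1}$. □

*Proof of Proposition 2.* Suppose first that $\lambda<\lambda^\star-D$. By (4), each peak $S_q$ contains an index $i_q$ with

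$$\hat u_{i_q}\ge\mu_q-\frac{w_q\lambda+D}{n_q}\ge\mu_q(\lambda+D). \tag{10}$$

Each valley $S_p$ contains an index $i_p$ satisfying the symmetric inequalities. Since $\lambda+D<\lambda^\star$, we have $\hat u_{i_p}<\hat u_{i_q}$ for a neighboring valley and peak. For the same reason, $u^\star<\mu_q(\lambda+D)$ on $G_q\setminus S_q$ when $S_q$ is a peak.

A *piece* is a maximal interval on which $\hat u$ is constant. A piece contains at most one of the indices just chosen, so it lies in some $G_q$. Call it a *top* or a *bottom* if it is higher or lower than all adjacent pieces.

On a top of level $v$, (4) gives $\sum(Y_i-v)\ge\lambda>D$, so $u^\star>v$ somewhere on it. Symmetrically, $u^\star<v$ somewhere on a bottom of level $v$. Tops and bottoms alternate, so these points form a strict zigzag of $u^\star$. Between the two neighbors of each interior high point of this zigzag lies an interior peak of $u^\star$, and these peaks are distinct. The same holds for low points and valleys. Hence there are no more tops and bottoms than extreme segments.

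For a peak $S_q$, maximize $\hat u$ between the chosen indices of the neighboring valleys, using $1$ or $n$ if a neighbor is absent. The maximum is attained on a top $P_q\subset G_q$, of level $v\ge\hat u_{i_q}$. Valleys give bottoms in the same way. These pieces are distinct, so they exhaust the tops and bottoms.

By (4), $\sum_{i\in P_q}(Y_i-v)\ge w_q\lambda$. Since $u^\star<v$ on $P_q\setminus S_q$, this and (10) give

$$0<w_q\lambda-D\le|P_q\cap S_q|\,(\mu_q-v)\le n_q(\mu_q-v)\le w_q\lambda+D .$$

As $\lambda>3D$, it follows that $|P_q\cap S_q|>n_q/2$. Thus $h_q\in P_q$ and $v=v_q$, which proves (iii). The fit is monotone between consecutive tops and bottoms, and its first and last pieces are among them. This proves (i). For $\lambda\ge\lambda^\star-D$, (i) follows by nesting from any value in $(3D,\lambda^\star-D)$.

We turn to (ii). At a jump $t$ of an increasing run, $z_t=\lambda$. Monotonicity and (4) give $\bar Y(a,t]\le\hat u_t$ and $\bar Y(t,e]\ge\hat u_{t+1}$ for intervals within the run. Hence

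$$\max(v_p,L_t)\le\hat u_t<\hat u_{t+1}\le\min(v_q,R_t).$$

Conversely, assume (6). Choose $c$ strictly between its two sides and different from all fitted values. Some $t'$ in the run has $\hat u_{t'}<c<\hat u_{t'+1}$, and so $L_{t'}<c<R_{t'}$. Also $L_t<c<R_t$. Since

$$R_a\le\bar Y(a,e]\le L_e\qquad\text{for } h_p\le a<e<h_q, \tag{11}$$

we must have $t'=t$.

Finally, let $t$ be a vertex between two jumps $a<e$. By (11), $v_p<R_a\le L_t<R_t\le L_e<v_q$, so $t$ satisfies (6). □

*Proof of Proposition 3.* Write $t=t_k$ and

$$A=\max_{r\le j\le n_k}\big(\bar\varepsilon(t-j,t]\big)_+,\qquad A'=\max_{r\le j\le n_{k+1}}\big(-\bar\varepsilon(t,t+j]\big)_+ .$$

Suppose that some admissible $\lambda$ gives no upward jump in $(t-r,t+r)$. Let $a$ be the last upward jump in $[t_{k-1},t]$, or $a=t_{k-1}$ if there is none. Then $t-a\ge r$, and $\hat u$ is nonincreasing on $(a,t]$.

In the first case $z_t-z_a\le0$. In the second, $z_t-z_a\le2\lambda$ and $t-a=n_k$. In both cases (4) gives $\hat u_t\le A+2\lambda/n_k$. Symmetrically, $\hat u_{t+1}\ge J_k-A'-2\lambda/n_{k+1}$. Since $\hat u_{t+1}\le\hat u_t$,

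$$A+A'\ge(1-\rho)J_k .$$

This event does not involve $\lambda$, and it implies $r(A^2+A'^2)/(2\sigma^2)\ge x$. By (8), the independent variables $rA^2/(2\sigma^2)$ and $rA'^2/(2\sigma^2)$ are stochastically dominated by standard exponential variables. The probability is therefore at most $(1+x)e^{-x}$. □

*Proof of Proposition 4.* Suppose that the hypotheses of Proposition 2(iii) hold, for any value of $Q$. Consider an increasing run ending in a peak $S_q$. A jump $t>t_{q-1}$ of this run satisfies $\bar Y(t_{q-1},t]\le L_t<v_q$. Therefore

$$\bar\varepsilon(t_{q-1},t]<-\frac{w_q\lambda-D}{n_q}. \tag{12}$$

If $Q=0$, then $|G_q|\le3I_{\max}$, so (9) gives $D\le D_\alpha$ with probability at least $1-\alpha$. On this event, every jump lies in a run, and each run contains one change of $u^\star$ and at least one jump. Thus $\Delta\ge r$ requires a jump at distance at least $r$ from the change-point of its run. Segment $S_k$ is adjacent to $w_k$ change-points. We conclude by applying (12) and (8) on both sides of each change-point. □

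*Proof of Proposition 5.* For $K\ge3$ we have $\lambda^\star=IJ/4$. Put $\beta=\rho/2$ and $\alpha=1/K$, so that $D_\alpha=o(IJ)$. By Proposition 2, w.h.p. $|v_k-\mu_k|=(\beta+o(1))J$ uniformly over the interior segments. For the two end segments, $\beta$ is replaced by $\beta/2$.

*Upper bounds.* Proposition 4 gives the bound on $\mathcal E_{\rm false}$.

Suppose that $(t_k-r,t_k+r)$ contains no jump, where $r\asymp r_n$. Put $v=\hat u_{t_k}=\hat u_{t_k+1}$, and define $A,A'$ as above. If the run has a jump to the left of $t_k$, applying (4) from the nearest one gives $v\le A$. Otherwise $v=v_k$. Symmetrically, either $v\ge J-A'$ or $v=v_{k+1}$. The run contains a jump, so

$$A+A'\ge J\qquad\text{or}\qquad\max(A,A')\ge(1-\beta-o(1))J .$$

For $r=\kappa r_n$, these events have probabilities at most $K^{-\kappa/4+o(1)}$ and $K^{-\kappa(1-\beta)^2/2+o(1)}$. A union bound gives the upper bound on $\mathcal E_{\rm miss}$.

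*Lower bounds.* Fix $\theta,\theta'\in[0,1]$ and $\kappa>0$ with $\kappa\{\theta^2+(1-\theta')^2\}<2$, and let $m=\lceil\kappa r_n\rceil$. Write $Y_i=\theta J+\zeta_i$ on $(t_k-m,t_k]$ and $Y_i=\theta'J+\zeta_i$ on $(t_k,t_k+m]$. Let $F_k$ be the event that all $2m$ partial sums of $\zeta$ are at most $3\sigma\sqrt m$ in absolute value.

For a symmetric Borel set $C$ and a vector $g$, the Gaussian density gives

$$\mathbb P(\varepsilon\in g+C)=e^{-\|g\|^2/(2\sigma^2)}\,\mathbb E\big[\cosh(\langle g,\varepsilon\rangle/\sigma^2)\mathbf 1_C(\varepsilon)\big]\ge e^{-\|g\|^2/(2\sigma^2)}\,\mathbb P(\varepsilon\in C).$$

With Kolmogorov's inequality, this yields

$$\mathbb P(F_k)\ge\tfrac79K^{-\kappa\{\theta^2+(1-\theta')^2\}/2+o(1)}.$$

The $F_k$ are independent, so w.h.p. one of them occurs with $2\le k\le K-1$. Fix such a $k$ and $\eta\in(0,1)$, and let $|t-t_k|\le(1-\eta)m$. The means of $\zeta$ over $(t_k-m,t]$ and $(t,t_k+m]$ are at most $6\sigma/(\eta\sqrt m)=o(J)$ in absolute value. We make three choices, each with $\gamma>0$ small.

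1. Take $\kappa<4$, $\theta=\frac12+\gamma$ and $\theta'=\frac12-\gamma$. Then $L_t-J/2$ and $J/2-R_t$ are both at least $\gamma\eta J/2-o(J)$. Hence $t$ is not a jump.
2. Take $\kappa<2/(1-\beta)^2$, $\theta=0$ and $\theta'=\beta-\gamma$. Then $R_t<v_k$, so $t$ is not a jump.
3. Take $\kappa<2/\beta^2$, $\theta=0$ and $\theta'=1-\beta-\gamma$. Then $R_t<v_{k+1}$. The last jump $t''$ of the run satisfies $R_{t''}\ge\hat u_{t''+1}=v_{k+1}$, so $t''\ne t$.

The first two choices give $\mathcal E_{\rm miss}\ge(1-\eta)m$. The third gives $\mathcal E_{\rm false}\ge(1-\eta)m$, since the run stays at distance at least $I/2-1$ from the other change-points. Let $\eta$ decrease to zero and $\kappa$ increase to its bound. □

*Proof of Proposition 6.* Put $m=\lfloor I_{\min}/3\rfloor$. For each $n$, couple the variables so that $X_i^k=s_k(Y_{t_k+i}-\mu_k)$ for $-m<i\le m$. This is possible because the windows are disjoint.

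*Step 1: the sets $\mathcal V_k$.* As $i\to-\infty$, the mean $\bar X^k(i,j]$ tends to zero. It is positive infinitely often, because a centered nondegenerate random walk is unbounded above. So almost surely $L_j^k$ is positive and attained. Similarly, $R_j^k$ is smaller than $J_k$ and attained. These two variables are independent. They are atomless, since each equals one of countably many atomless variables.

For a fixed $c\in(b_k,J_k-b_{k+1})$, the two-sided walk with increments $X_i^k-c$ tends to $+\infty$ in both directions. It has almost surely a unique minimizer $j(c)$. Then $L^k_{j(c)}<c<R^k_{j(c)}$, so $j(c)\in\mathcal V_k$ and $\mathcal V_k$ is nonempty.

If $b_{k+1}=0$, let $c\uparrow J_k$ along a sequence. The minimizer $j(c)$ is nondecreasing. It cannot remain bounded, because every $R_j^k$ is smaller than $J_k$. Thus $\mathcal V_k$ is unbounded above. If $b_{k+1}>0$, a positive $j\in\mathcal V_k$ satisfies $\bar X^k(0,j]<J_k-b_{k+1}$, so $\mathcal V_k$ is bounded above by the law of large numbers. Symmetrically, $\mathcal V_k$ is bounded below exactly when $b_k>0$.

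*Step 2: proof of (i) when $\lambda/\sqrt n\to\infty$.* By (9), $D=O_P(\sqrt n)$. All of Proposition 2 therefore applies w.h.p., and for extreme segments

$$|v_q-\mu_q|=(1+o_P(1))\,w_q\lambda/n_q. \tag{13}$$

Fix $j$, put $t=t_k+j$, and let $[h_p,h_q]$ be the run of $t_k$. The signal is nonpositive on $[h_p,t_k]$. Hence the means $\bar Y(a,t]$ with $h_p-1\le a<t_k-m$ are at most $(|j|J_k+D)/(m-|j|)=o_P(1)$. By Step 1, $L_t=L_j^k$ w.h.p. In the same way, $R_t=R_j^k$ w.h.p.

If $p=k$, then $v_p\to b_k$ in probability. If $p<k$, then $b_k=0$ and w.h.p. $v_p\le\mu_p(\lambda+D)<0<L_j^k$. In both cases

$$\max(v_p,L_t)=\max(b_k,L_j^k)+o_P(1),$$

and the analogous statement holds for the right-hand side of (6). By Step 1, the two sides of the inequality in (7) are almost surely different. Hence the events $\{t_k+j\in\widehat{\mathcal T}(\lambda)\}$ and $\{j\in\mathcal V_k\}$ agree w.h.p.

*Step 3: proof of (i) in general.* By passing to subsequences, it remains to treat $\lambda=O(\sqrt n)$. Then $\mathcal V_k=\{j:L_j^k<R_j^k\}$. Step 2 at the value $n^{3/4}$ and nesting show that, w.h.p., $j\in\mathcal V_k$ implies that $t=t_k+j$ is a jump.

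Conversely, suppose that $t$ is a jump. Apply Lemma 1, or its downward version, at a level $c$ strictly between $\hat u_t$ and $\hat u_{t+1}$. Since $t$ is a local extremum of $W$, the level $c$ lies between $Y_t$ and $Y_{t+1}$. For fixed $l$ we thus have $\max_{|i-t|\le l}|W_i-W_t|=O_P(1)$. As $\lambda\to\infty$, the interval $[a,e]$ of the lemma contains $[t-l,t+l]$ w.h.p.

A downward jump then requires $\bar X^k(j-l,j]>\bar X^k(j,j+l]$. The probability of this event tends to zero as $l\to\infty$. An upward jump requires

$$\max_{1\le i\le l}\bar X^k(j-i,j]<\min_{1\le i\le l}\bar X^k(j,j+i].$$

Since $L_j^k$ and $R_j^k$ are attained, this implies $j\in\mathcal V_k$ outside an event whose probability tends to zero as $l\to\infty$. This proves (i).

*Step 4: proof of (ii).* From now on $\lambda/\sqrt n\to\infty$. By (12) and (8),

$$\text{the jumps of a run extend at most } O_P(n^2/\lambda^2)\text{ into its two extreme segments.} \tag{14}$$

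If $Q=0$ and $\rho>0$, all jumps are therefore within $O_P(1)$ of the change-points. The sets $\mathcal V_k$ are finite by Step 1. By Step 2, $\widehat{\mathcal T}(\lambda)=\bigcup_k(t_k+\mathcal V_k)$ w.h.p. under the coupling.

*Step 5: proof of (iii).* Let $\rho=0$, allow any $Q$ for the moment, and suppose that $S_{k+1}$ is extreme. Put $b=w_{k+1}\lambda/n_{k+1}$ and $\hat b=\mu_{k+1}-v_{k+1}$. Then $b\to0$ and $mb^2\to\infty$, and $\hat b/b\to1$ in probability by (13).

Let $t'$ be the first jump after $t_k$, and $t''$ the last jump of the run. Since $\mathcal V_k$ is unbounded above, $t'-t_k=O_P(1)$. By (14), $t_k<t'\le t''<t_k+m$ w.h.p. As $\hat u_{t''+1}=v_{k+1}$, Proposition 2(ii) gives

$$L_{t''}<v_{k+1}\le R_{t''}. \tag{15}$$

Thus $t''-t_k$ minimizes $Z_j+\hat bj$ over $0\le j\le m$, where $Z_j=\varepsilon(t_k,t_k+j]$.

Set $j=y\sigma_0^2/b^2$, interpolate linearly, and multiply this criterion by $b/\sigma_0^2$. By Donsker's theorem, it converges in law to $B_y+y$ for the uniform topology on compact sets. The rescaled minimizer is tight by (14), and the limit has almost surely a unique minimizer. The argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives

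$$b^2(t''-t_k)/\sigma_0^2\Rightarrow\operatorname*{Arg\,min}_{y\ge0}(B_y+y).$$

If $Q=0$, this applies jointly to the $2K$ sides of the change-points. The limits are independent because the windows are disjoint. W.h.p. $\Delta=\mathcal E_{\rm false}$ is the largest of these $2K$ distances, which proves (iii).

*Step 6: proof of (iv).* If two vertices of a run lie in a smaller window, they are vertices of the convex minorant computed on that window. The two minorants then coincide between them.

Consider a step. By Step 1 and (i), its first and last jumps are within $O_P(1)$ of its ends. By Proposition 2(ii), the jumps between these two are exactly the vertices, between them, of the minorant of the noise walk on the step. Up to $O_P(1)$, the number of jumps in the step is thus the number of faces of this minorant. By (F1) and (F2) in the Appendix, that number is asymptotically normal with mean and variance $\log n$.

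The change-points have $2(K-Q)$ sides lying in extreme segments. If $\rho>0$, these sides carry $O_P(1)$ jumps by (14).

Let $\rho=0$, and use the notation of Step 5. Let $N(\theta)$ be the number of faces with slope below $-\theta$ in the minorant of $(Z_j)_{0\le j\le m}$. By (15), $N(\hat b)$ counts exactly the faces to the left of $t''-t_k$. The jumps in $[t',t'']$ are the vertices in that interval. Hence this side carries $N(\hat b)+O_P(1)$ jumps.

Extend $Z$ to an infinite walk, and put $H(\theta)=\sum_{j\ge1}j^{-1}\mathbb P(Z_j<-\theta j)$. For $j\le\theta^{-2}$, the Berry–Esseen theorem gives $\mathbb P(Z_j<-\theta j)=\frac12+O(\theta\sqrt j+j^{-1/2})$. For larger $j$, Chebyshev's inequality bounds this probability by $\sigma_0^2/(\theta^2j)$. Therefore

$$H(\theta)=\log(1/\theta)+O(1)\qquad\text{as }\theta\downarrow0 .$$

By (F1) and (F2), $\mathbb E[N(b/2)-N(2b)]\le H(b/2)-H(2b)=O(1)$. Since $N$ is monotone, $N(\hat b)=N(b)+O_P(1)$.

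Choose $l$ with $b^{-2}\ll l\ll m$. Lengths above $l$ contribute at most $\sigma_0^2/(b^2l)\to0$ to each of $\mathbb EN(b)$ and $H(b)$. For the shorter faces, we use (F1), (F3) and Poisson thinning. It follows that the law of $N(b)$ is within $o(1)$, in total variation, of the Poisson law with mean

$$H(b)=\log(\lambda^\star/\lambda)+O(1)\to\infty .$$

The face counts of the steps and the variables $N(b)$ depend on disjoint sets of observations. Summing these independent, asymptotically normal variables proves (iv). □

*Proof of Proposition 7.* Put $\lambda_0=I_{\min}J_{\min}/5$, so that $\lambda_0/\lambda^\star$ has a limit in $(0,1)$. W.h.p. the following holds for all $\lambda\ge0$ and $r\le I_{\min}/4$.

**(P)** If $\mathcal E_{\rm miss}(\lambda)\le r$, then $\widehat{\mathcal T}(\lambda)$ contains every point of $\widehat{\mathcal T}(\lambda_0)$ that lies in a step at distance more than $r$ from its ends.

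For $\lambda\le\lambda_0$ this is nesting. For $\lambda>\lambda_0$, such a point is a vertex between two jumps of its run, and Proposition 2(ii) applies.

(i) Let $S_k$ be a step and $\eta$ be small. Suppose that the minorant of the noise walk on $S_k$ has a vertex at distance more than $\eta n$ from both ends. By Step 6 above, this vertex belongs to $\widehat{\mathcal T}(\lambda_0)$, outside an event of vanishing probability. By (P), no $\lambda$ can then have $\Delta(\lambda)\le\eta n$.

If there is no such vertex, some face has length at least $n_k-2\eta n$. By (F1) and (F2), this has probability at most $\sum_{n_k-2\eta n\le j\le n_k}1/j=O(\eta)+o(1)$.

(ii) By (i), we may assume $Q=0$. Suppose that $\Delta(\lambda)=o_P(n)$. Then $\Delta(\lambda)\le\eta_nn$ w.h.p. for some $\eta_n\to0$ with $\eta_n\ge1/n$. Put $\lambda'=\sqrt n\,\eta_n^{-1/4}$. Along the subsequence, nesting gives $\mathcal E_{\rm false}(\lambda')\le\eta_nn$ w.h.p. But by Step 5 above, $\mathcal E_{\rm false}(\lambda')/(n\sqrt{\eta_n})$ converges in law to an almost surely positive variable. This is a contradiction.

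(iii) Let $\eta<\min_k\pi_k/4$, and suppose that $\mathcal E_{\rm miss}(\lambda)\le\eta n$ for some $\lambda\ge\lambda_0$. Let $C_k$ be the interval from the last jump within $\eta n$ of $t_{k-1}$ to the first jump within $\eta n$ of $t_k$. Use $0$ and $n$ at the two ends of the sample.

By Proposition 2(i), the jumps near $t_k$ have sign $s_k$. By (14) at $\lambda_0$ and nesting, w.h.p. the fit is constant on $C_k$ for every extreme segment. So $s_k\hat u$ is nondecreasing from the start of $C_k$ to the end of $C_{k+1}$. By (4), the mean of $\hat u$ on $C_k$ is $\bar Y(C_k)+\lambda(s_k-s_{k-1})/|C_k|$. Hence

$$\lambda\Big(\frac{w_k}{|C_k|}+\frac{w_{k+1}}{|C_{k+1}|}\Big)\le s_k\big(\bar Y(C_{k+1})-\bar Y(C_k)\big)\le J_k+O(\eta)+o_P(1),$$

uniformly in $\lambda$. Since $|C_k|=n_k(1+O(\eta))$, minimizing over $k$ gives $\lambda\le(1+O(\eta)+o_P(1))\lambda^\star$. For $\eta$ small, this excludes $\lambda\ge\rho\lambda^\star$. □

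*Proof of Lemma 8.* We may assume $\tilde\mu_k<\tilde\mu_{k+1}$. Define $W$ with $c=(\tilde\mu_k+\tilde\mu_{k+1})/2$. Then

$$W_{\tilde t_{k-1}}-W_{\tilde t_k}=\tilde n_k(\tilde\mu_{k+1}-\tilde\mu_k)/2>2\lambda,$$

and likewise $W_{\tilde t_{k+1}}-W_{\tilde t_k}>2\lambda$.

Move $\tilde t_k$ to another point $t\in(\tilde t_{k-1},\tilde t_{k+1})$, keeping the levels fixed. The residual sum of squares changes by $2(\tilde\mu_{k+1}-\tilde\mu_k)(W_t-W_{\tilde t_k})$, which must be nonnegative. If it were zero, the transferred observations would have mean $c$. The mean of the enlarged segment would then change, and refitting its level would strictly lower the sum of squares. So $\tilde t_k$ is the unique minimizer of $W$ on $[\tilde t_{k-1},\tilde t_{k+1}]$, and Lemma 1 applies. □

*Proof of Proposition 9.* The residual sums of squares of two distinct segmentations differ by a nonzero polynomial in $Y$. The LS estimate is therefore almost surely unique. Let $N^\star$ be the smallest size of a set $\widehat{\mathcal T}(\lambda)$ containing it. Then LS-TV\* equals LS exactly when $K_{\max}\ge N^\star$.

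By (F4), $\tilde t_k-t_k=O_P(1)$, and consequently $\tilde\mu_k\to\mu_k$ in probability. With $\lambda_0$ as above, Lemma 8 gives $N^\star\le|\widehat{\mathcal T}(\lambda_0)|$ w.h.p. If $Q=0$, this bound is $O_P(1)$ by Proposition 6(ii), which proves (i).

Let $Q\ge1$. For any random $\lambda$ with $\mathcal E_{\rm miss}(\lambda)=O_P(1)$, property (P) and (14) give

$$|\widehat{\mathcal T}(\lambda)|\ge|\widehat{\mathcal T}(\lambda_0)|-O_P(1). \tag{16}$$

This applies to the set defining $N^\star$, so $N^\star=|\widehat{\mathcal T}(\lambda_0)|+O_P(1)$. By Proposition 6(iv),

$$(N^\star-Q\log n)/\sqrt{Q\log n}\Rightarrow\mathcal N(0,1).$$

This proves the formula for the probability, and with (F4) the sufficiency of $x_n\to+\infty$.

Conversely, suppose that estimates chosen among the candidates have errors $O_P(1)$. Then (16) applies to the candidate set, and $K_{\max}\ge|\widehat{\mathcal T}(\lambda_0)|-O_P(1)$. By Proposition 6(iv), this forces $x_n\to+\infty$. □

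## Appendix

The proofs use the following published results.

**(F1)** Consider a walk of $m$ i.i.d. increments with an atomless law. The unordered collection of the lengths and increments of the faces of its convex minorant can be generated as follows. The lengths are the cycle lengths of a uniform permutation of $m$ elements. Given the lengths, the increments are independent, and a face of length $j$ has the increment of a $j$-step walk. This result goes back to Sparre Andersen and Spitzer; see Abramson and Pitman (2011).

**(F2)** In a uniform permutation of $m$ elements, the expected number of cycles of length $j\le m$ is $1/j$. The total number of cycles, centered by $\log m$ and divided by $\sqrt{\log m}$, converges in law to $\mathcal N(0,1)$. This is Goncharov's theorem; see Arratia and Tavaré (1992).

**(F3)** If $l=o(m)$, the joint law of the numbers of cycles of lengths $1,\dots,l$ is within $o(1)$, in total variation, of that of independent Poisson variables with means $1,\frac12,\dots,\frac1l$ (Arratia and Tavaré, 1992).

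**(F4)** Under (A1) and (A2), the least-squares estimates with $K$ change-points satisfy $\tilde t_k-t_k=O_P(1)$ (Yao and Au, 1989).

## References

Abramson, J. and J. Pitman (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing 20*, 651–682.

Arratia, R. and S. Tavaré (1992). The cycle structure of random permutations. *Annals of Probability 20*, 1567–1591.

Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, pp. 136–152. Springer.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics 29*, 1–65.

Friedman, J., T. Hastie, H. Höfling, and R. Tibshirani (2007). Pathwise coordinate optimization. *Annals of Applied Statistics 1*, 302–332.

Ghoshal, D., S. Goswami, and S. Chatterjee (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

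Harchaoui, Z. and C. Lévy-Leduc (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association 105*, 1480–1493.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. *Annals of Statistics 25*, 387–413.

Neveu, J. and J. Pitman (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. In *Séminaire de Probabilités XXIII*, pp. 239–247. Springer.

Rojas, C. R. and B. Wahlberg (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Annals of Statistics 51*, 1586–1610.

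Yao, Y.-C. and S. T. Au (1989). Least-squares estimation of a step function. *Sankhyā, Series A 51*, 370–381.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

Zhang, T. and S. Chatterjee (2022). Element-wise estimation error of generalized fused lasso. arXiv:2203.04369.
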